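# Impedance Matching and Global Stability of Load Tap-Changer Dynamics in AC Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the large-signal stability of load tap-changers (LTCs) that feed constant-admittance loads from an AC network. The known region of attraction (ROA) characterizations for meshed systems rely on the monotonicity of a lossless reactive power model, which fails under AC power flow. We replace monotonicity by a dissipation inequality for a single LTC. If the taps have lower limits, and the incremental impedance of the network stays below the load impedance at those limits, the dynamics have a globally asymptotically stable equilibrium for all time constants. Losses, meshes and arbitrary power factors are allowed.

For generators with fixed voltage phasors, it suffices that one matrix norm be less than one. In every reciprocal network this threshold is exact in the worst case over open-circuit voltages. For PV generators, the condition is a bound on the Thévenin matrix along a smooth solution branch over a finite tap range. For fixed-phasor generators we also give an explicit ROA that needs no lower limits. In the reactive model it reduces to the ROA of Cui, Zamzam, Cavraro and Bernstein, with strict voltage inequalities. Finally, under the impedance condition, with a finite tap range and nonzero voltages, discrete LTCs with deadbands and individual delays cannot hunt if their steps are small enough.

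**Index Terms:** Voltage stability, load tap changer, AC power flow, region of attraction, impedance matching, dissipativity.

## I. Introduction

After a disturbance, LTCs restore distribution voltages and hence load power. If the weakened network cannot deliver that power, or if the taps have already moved too far, the same action drives the system to voltage collapse [1]. An operator therefore needs to know whether a post-disturbance equilibrium exists and from which tap positions it is reached.

Liu and Vu [2] constructed an ROA for networks of continuous LTCs. Cui, Zamzam, Cavraro and Bernstein [3] made it explicit: a tap position whose secondary voltages exceed their set-points is the corner of an orthant attracted to the stable equilibrium. They assume lossless lines, purely inductive loads and no real power. Raising one tap then raises all other secondary voltages, and the analysis depends on this monotonicity. The authors of [3] also tried their certificate on a full power flow model and on discrete taps. It failed for three contingencies in the full model, and they left the analysis of both extensions open. A discrete ROA is given in [4], explicitly only for small radial systems.

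Other results on interacting LTCs and recovering loads use voltage sensitivities [5], [6], or certify small-signal stability for all time constants at a given operating point [7]. The Lyapunov functions of [8] cover dynamic reactive loads with a logarithmic transient characteristic. Some restriction is needed in the AC case, since load recovery can produce several stable equilibria [9].

In practice, voltage stability is often monitored by comparing each load impedance with a Thévenin impedance of the network [10], [11]. The rigorous multi-load results of this kind that we know are static. They concern nonsingularity of the power flow Jacobian [12] or solvability of the power flow equations [13], [14].

In this paper, we show that a multi-port impedance comparison controls the nonlinear dynamics. The loads are constant admittances, each behind one LTC, as in [3]. There are four contributions.

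1. With lower tap limits, the impedance condition makes the whole tap range an ROA for all time constants, with an explicit Lyapunov function (Theorem 1).
2. For fixed-phasor generators the condition follows from one inequality $\kappa<1$, and the threshold cannot be raised in any reciprocal network (Theorem 2). For PV generators, on a smooth solution branch over a finite range, it is equivalent to a pointwise bound on the Thévenin matrix (Proposition 1).
3. For fixed-phasor generators without lower limits, the certificate of [3] is false in general. It becomes valid after an explicit phase correction and a check on $\kappa$ (Theorem 3).
4. On a finite range with nonzero voltages, the impedance condition rules out hunting of discrete LTCs with sufficiently small steps (Theorem 4).

The framework of the proofs is that of small gain and dissipativity [15], [16]. The new ingredient is a pair of inequalities for one LTC (Lemma 1).

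Section II sets up the model, and Section III contains the stability results. Section IV applies them to monitoring and control. Section V gives two examples and treats discrete taps. The longer proofs are in the appendices.

## II. Notation and System Modeling

### A. Notation

For a vector $x$, $[x]$ is the corresponding diagonal matrix. Inequalities and moduli of vectors and matrices, and products and quotients of vectors, are taken entrywise. We write $\mathbf 1$ for the vector of ones, $\mathrm{Id}$ for the identity matrix, and $\mathrm j=\sqrt{-1}$. The conjugate transpose of $M$ is $M^{\mathsf H}$ and its spectral radius is $\rho(M)$. The Euclidean and spectral norms are written $\|\cdot\|_2$.

### B. System Modeling

Load $i\in\{1,\dots,n\}$ is an admittance $y_i\in\mathbb C\setminus\{0\}$ behind an ideal LTC of ratio $r_i:1$. Its primary voltage phasor is $V_i$, and it draws the current $I_i=y_iV_i/r_i^2$. Put

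$$
v_i=|V_i|,\qquad u_i=\frac{v_i}{r_i},\qquad g_i=\frac{|y_i|}{r_i^2},\qquad c_i=g_iv_i,\qquad s_i=v_ic_i=|y_i|u_i^2. \tag{1}
$$

Thus $u_i$ is the secondary voltage, $c_i$ the primary current magnitude and $s_i$ the apparent power.

Fix upper tap limits $\bar r_i\in(0,\infty]$. For $0<p<\bar r$, let $\mathcal A(p)=\{r\in\mathbb R^n: p\le r\le\bar r\}$. The tap range is $\mathcal A(\underline r)$, where $\underline r$ may be a mechanical limit or a blocking level set by the operator [17]. The network enters through a map $r\mapsto v(r)\ge0$ on this range. With set-points $V_{0,i}>0$ and time constants $T_i>0$, the dynamics are

$$
T_i\dot r_i=u_i(r)-V_{0,i}-\nu_i,\qquad i=1,\dots,n. \tag{2}
$$

The term $\nu$ keeps $r$ in the range. It satisfies $\nu_i\le0$ at the lower limit, $\nu_i\ge0$ at the upper limit, and $\nu_i=0$ in between. Away from the limits, (2) is the LTC model of [2], [3]. A point $r^*$ of the range is an equilibrium exactly when

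$$
(u_i(r^*)-V_{0,i})(r_i-r_i^*)\le0\quad\text{for all } i \text{ and all } r\in\mathcal A(\underline r). \tag{3}
$$

Three network models will be considered.

*Full model.* Here $v(r)$ is a solution branch of the AC equations with load admittances $y_i/r_i^2$. The network may contain PV generators and other static devices.

*Fixed-phasor model.* The generator voltage phasors are fixed, as in [12]–[14]. Then

$$
V=E-ZI,\qquad I=[y][r]^{-2}V, \tag{4}
$$

where $E\in\mathbb C^n$ is the open-circuit voltage and $Z\in\mathbb C^{n\times n}$ is the impedance matrix seen from the loads. We allow any $Z$, so meshes, resistances, shunt capacitors and phase shifters are included. The network is *reciprocal* if $Z=Z^\top$, which holds in the absence of phase shifters.

*Reactive model.* This is the setting of [3]. It is (4) with $E>0$, $y=-\mathrm jb$, $b>0$ and $Z=\mathrm jX$, where $X^{-1}$ is a symmetric irreducible nonsingular M-matrix.

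**Definition 1.** An ROA of an asymptotically stable equilibrium is a positively invariant set in which every trajectory exists for all time and converges to that equilibrium.

### C. Problem Statement

We address two problems for AC networks.

- Find explicit ROAs that are valid for all time constants, with and without lower tap limits, and use them to select corrective actions.
- Find conditions under which discrete LTCs come to rest.

The first is treated in Sections III and IV, and the second in Section V.

## III. Characterization of ROA

### A. Global Stability With Tap Limits

Let $m_i=|y_i|/\underline r_i^2$ be the largest admittance magnitude that load $i$ can present. For two tap positions $r,r'$, primes mark quantities at $r'$, and $\Delta v=v-v'$, $\Delta c=c-c'$, and so on.

**Definition 2.** The *impedance condition* holds on $\mathcal A(\underline r)$ if there are weights $\lambda_i>0$ and a number $\gamma\in[0,1)$ such that

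$$
\sum_i\lambda_im_i(\Delta v_i)^2\le\gamma^2\sum_i\frac{\lambda_i}{m_i}(\Delta c_i)^2\qquad\text{for all } r,r'\in\mathcal A(\underline r). \tag{5}
$$

For one load, (5) says that the incremental network impedance $|\Delta v/\Delta c|$ is at most $\gamma$ times the load impedance $1/m$. The condition does not involve the set-points or the time constants.

Associate with each load the quantity

$$
\sigma_i=m_i(\Delta v_i)^2-(\Delta c_i)^2/m_i. \tag{6}
$$

By (5), the network forces $\sum_i\lambda_i\sigma_i\le0$. The next lemma bounds each $\sigma_i$ from below using only the transformer relations (1).

**Lemma 1.** For all $r_i,r_i'\ge\underline r_i$ and $u_i,u_i'\ge0$,

$$
\sigma_i\ge2|y_i|\,u_i'\left(\frac{r_i}{r_i'}-\frac{r_i'}{r_i}\right)(u_i-u_i'), \tag{7a}
$$

$$
\sigma_i\ge\frac{2}{\underline r_i}\,\Delta s_i\,\Delta r_i. \tag{7b}
$$

*Proof.* Drop the index and put $z=r/r'$. The function

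$$
q(\mu)=\mu\,(ru-r'u')^2-\mu^{-1}(u/r-u'/r')^2
$$

is nondecreasing in $\mu>0$, and $\sigma=|y|\,q(\underline r^{-2})$. Expanding the squares gives

$$
q\Big(\frac1{rr'}\Big)=\Big(z-\frac1z\Big)(u^2-u'^2),\qquad
q\Big(\frac1{r^2}\Big)=u'\Big(z-\frac1z\Big)\Big(2u-\Big(z+\frac1z\Big)u'\Big).
$$

Both arguments of $q$ are at most $\underline r^{-2}$. If $z\ge1$, (7a) follows from the first identity and $u^2-u'^2\ge2u'(u-u')$. If $z<1$, it follows from the second identity and $z+1/z\ge2$.

For (7b), let $\theta=2rr'/((r+r')\underline r)\ge1$. Then $\theta/(rr')\le\underline r^{-2}$ and $\theta rr'\ge\underline r^2$. Comparing the coefficients of the two squares,

$$
q(\underline r^{-2})\ge\theta\,q\Big(\frac1{rr'}\Big)=\frac2{\underline r}(r-r')(u^2-u'^2).\qquad\blacksquare
$$

When $r'$ is an equilibrium and no limit is active, the right side of (7a) is a function of $r_i$ times $\dot r_i$. It is therefore the derivative of a storage function, which leads to the main result.

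**Theorem 1.** Suppose the impedance condition holds on $\mathcal A(\underline r)$. Then (2) has exactly one equilibrium $r^*$. For every $T>0$ it is asymptotically stable, and the whole range $\mathcal A(\underline r)$ is an ROA. With $v^*=v(r^*)$ and $g^*=g(r^*)$, the function

$$
L(r)=\sum_i\lambda_iT_i|y_i|\,v_i^*\left(\Big(\frac{r_i}{r_i^*}\Big)^2-1-2\ln\frac{r_i}{r_i^*}\right) \tag{8}
$$

satisfies, almost everywhere along every trajectory,

$$
\dot L\le-\frac{1-\gamma}{1+\gamma}\sum_i\frac{\lambda_i}{m_i}(v_i^*)^2(g_i-g_i^*)^2. \tag{9}
$$

If $v^*>0$, the convergence is exponential.

*Proof.* See Appendix C. ∎

The function (8) is a sum of one-variable terms and contains no line integral of the network equations. This is why transfer conductances cause no difficulty. The equilibrium may have taps at their limits. Section IV gives conditions under which it restores all voltages.

### B. Verification of the Impedance Condition

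For the fixed-phasor model, define the *impedance ratio*

$$
\kappa(r)=\big\|[g(r)]^{1/2}\,Z\,[g(r)]^{1/2}\big\|_2. \tag{10}
$$

It is nonincreasing in each $r_i$. For one load it is the classical ratio of Thévenin impedance to load impedance.

**Theorem 2.** Consider the fixed-phasor model.

(i) If $\kappa(\underline r)<1$, then (4) is uniquely solvable on $\mathcal A(\underline r)$, and (5) holds with $\lambda=\mathbf 1$ and $\gamma=\kappa(\underline r)$. Hence (2) is globally asymptotically stable on $\mathcal A(\underline r)$ for all $E$, $V_0$, $T$ and all phases of $y$.

(ii) Suppose $Z=Z^\top$ and $\kappa(\underline r)>1$. Then an equilibrium in the interior of $\mathcal A(\underline r)$ that is unstable for every $T$ can be produced in either of two ways:

- (a) by choosing $E\in\mathbb C^n$, for any given $V_0$ and phases of $y$;
- (b) by choosing $V_0$ and the phases of $y$, for any given $E$ without zero entries.

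*Proof.* See Appendix D. ∎

So for reciprocal networks, apart from the borderline case $\kappa(\underline r)=1$, part (i) is the best global stability criterion that depends only on the network impedances, the load sizes and the tap range.

In the full model the network is nonlinear, and $Z$ is replaced by a sensitivity matrix. Regard $v$ and $c$ as functions of $g$. Where $\partial c/\partial g$ is invertible, define the real *Thévenin matrix*

$$
Z_{\rm th}=-\frac{\partial v}{\partial g}\Big(\frac{\partial c}{\partial g}\Big)^{-1},
$$

so that $dv=-Z_{\rm th}\,dc$.

**Proposition 1.** Let $\bar r$ be finite, and let $v$ be positive and continuously differentiable on a neighborhood of $\mathcal A(\underline r)$. Fix $\lambda>0$ and $\gamma\in[0,1)$. Then (5) holds if and only if, at every $r\in\mathcal A(\underline r)$, the Thévenin matrix exists and

$$
\big\|[\lambda m]^{1/2}\,Z_{\rm th}(r)\,[m/\lambda]^{1/2}\big\|_2\le\gamma. \tag{11}
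$$

*Proof.* See Appendix E. ∎

The mean value theorem alone does not give this, because the set of attainable current vectors need not be convex. With Theorem 1, the proposition turns a bound on power flow sensitivities into global stability for networks with PV generators.

*Remark.* Suppose $Z_{\rm th}>0$ entrywise at some tap position. Let $a$ and $\ell$ be right and left Perron vectors of $K=[g]^{1/2}Z_{\rm th}[g]^{1/2}$, and take $\lambda=\ell/a$. Then $[\lambda]^{1/2}K[\lambda]^{-1/2}$ has $\sqrt{a\ell}$ as both its right and left Perron vector, so its norm is $\rho(K)$. Thus (11) holds on a small range around this position whenever $\rho(K)<1$. Since $ds=[v](\mathrm{Id}-[g]Z_{\rm th})\,dc$, the value $\rho(K)=1$ marks a singular point of the power flow. In this case the test remains locally applicable right up to the singularity.

### C. ROA Without Lower Tap Limits

We now remove the lower limits, as in [3], and use the fixed-phasor model. The upper limits may be finite or infinite. The task is to show that the taps stay above a corner $p$ by themselves.

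For $0<p<\bar r$, put $D=[y][p]^{-2}$ and $D_+=[y][\bar r]^{-2}$, with $\infty^{-2}=0$. If $\mathrm{Id}+ZD$ is invertible and $V(p)$ has no zero entry, define

$$
A=[V(p)]^{-1}(\mathrm{Id}+ZD)^{-1}Z\,(D-D_+)\,[V(p)]. \tag{12}
$$

For $h=0,1,2$, let $A_h$ have entries $|A_{ik}|e^{\mathrm jh\arg A_{ik}}$. If $\rho(|A|)<1$, define the *phase correction*

$$
\eta(p)=\frac18\operatorname{Re}\Big(3(\mathrm{Id}-A_0)^{-1}-4(\mathrm{Id}-A_1)^{-1}+(\mathrm{Id}-A_2)^{-1}\Big)\mathbf 1. \tag{13}
$$

**Definition 3.** $\mathcal P$ is the set of corners $p$ at which $\eta(p)$ is defined and

$$
(1-\eta_i(p))\,u_i(p)>V_{0,i}\qquad\text{for all } i. \tag{14}
$$

**Theorem 3.** Consider the fixed-phasor model without lower tap limits. Let $\mathcal C\subseteq\mathcal P$ be a connected set, possibly a single point, that contains some $\hat p$ with $\kappa(\hat p)<1$. Then there is an equilibrium $\alpha$ such that, for every $T>0$, $\alpha$ is asymptotically stable and $\bigcup_{p\in\mathcal C}\mathcal A(p)$ is an ROA of $\alpha$. If $\bar r=\infty$, then $u(\alpha)=V_0$.

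*Proof.* See Appendix F. ∎

The impedance ratio is checked at only one point of $\mathcal C$, so the ROA may contain positions with $\kappa>1$. The next result shows that neither extra requirement costs anything in the model of [3].

**Proposition 2.** In the reactive model with $\bar r=\infty$, we have $\eta\equiv0$ and $\mathcal P=\{p>0:u(p)>V_0\}$. If this set is nonempty, Theorem 3 applies with $\mathcal C=\mathcal P$.

*Proof.* See Appendix F. ∎

*Remark.* Proposition 2 recovers [3, Thm. 2] for corners with strict voltage inequalities. Away from the reactive model, the correction is of fourth order in the phases. If the row sums of $|A|$ are at most $a<1$ and $|\arg A_{ik}|\le\phi$ for all $i,k$, then (19) below gives $0\le\eta_i\le\frac{\phi^4}{16}\sum_{k\ge1}k^4a^k$.

## IV. Stability Monitoring and Instability Mitigation

This section uses the fixed-phasor model with $\bar r=\infty$ and assumes that $E$ has no zero entry. The present tap position is $r_0$.

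### A. Stability Monitoring

A power flow solution with load powers $\overline{y_i}V_{0,i}^2$ gives a tap position $r^*=|V|/V_0$ with $u(r^*)=V_0$. Put $\underline r=\min(r_0,r^*)$. If $\kappa(\underline r)<1$, Theorem 2 shows that blocking the taps below $\underline r$ guarantees convergence from $r_0$ to $r^*$. This test takes one power flow and one singular value computation.

Restoration can also be certified without a power flow solution.

**Corollary 1.** Suppose $\kappa(\underline r)<1$ and

$$
\underline r_iV_{0,i}+\sum_k|Z_{ik}|\frac{|y_k|V_{0,k}}{\underline r_k}\le|E_i|\qquad\text{for all } i. \tag{15}
$$

Then $u(r(t))\to V_0$ along every trajectory of (2) in $\mathcal A(\underline r)$.

*Proof.* By Theorem 2, all trajectories converge to $r^*$. By (3), $u(r^*)\le V_0$, with equality at every tap above its lower limit. Hence $|I_k|\le|y_k|V_{0,k}/\underline r_k$, and (4) and (15) give $v_i^*\ge\underline r_iV_{0,i}$. So equality also holds at taps on their lower limits. ∎

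For example, let $Z=Z^\top$ and

$$
\xi=\max_i\sum_k\frac{|Z_{ik}||y_k|V_{0,k}^2}{|E_i||E_k|}.
$$

The inequality $4\xi<1$ is the solvability condition of [13], in the form given in [14]. Assume it, and take $\underline r=\theta|E|/V_0$ with $\sqrt\xi<\theta\le\frac12+\sqrt{\frac14-\xi}$. Then (15) holds because $\theta+\xi/\theta\le1$. Also $|Z|[m]|E|\le(\xi/\theta^2)|E|$, so $\kappa(\underline r)\le\rho(|Z|[m])<1$. With these tap limits, the static solvability condition therefore guarantees voltage restoration from every initial position.

### B. Instability Mitigation

If these tests fail, replace $y_i$ by $x_iy_i$, where $x_i\in(0,1]$ is the retained fraction of load. For a fixed $\gamma\in(0,1)$, consider

$$
\begin{aligned}
\min_{x,\underline r}\quad&-\sum_i|y_i|\ln x_i\\
\text{s.t.}\quad&\kappa(\underline r)\le\gamma\ \text{ and (15), both for the loads } x_iy_i,\\
&0<\underline r\le r_0,\qquad 0<x\le\mathbf 1.
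\end{aligned} \tag{16}
$$

The objective is an upper bound on the admittance removed, $\sum_i|y_i|(1-x_i)$, and agrees with it to first order.

**Proposition 3.** Problem (16) is feasible and is convex in $(\ln x,\ln\underline r)$. Every feasible point gives a load reduction and blocking levels under which all secondary voltages are restored from $r_0$.

*Proof.* For feasibility, take $\underline r$ small and then $x$ small. Restoration follows from Corollary 1. The left side of (15) is a sum of exponentials of affine functions of the new variables.

It remains to show that $\ln\kappa$ is convex in $\ln g$. Let $K(g)=[g]^{1/2}Z[g]^{1/2}$ and $H=[gg']^{1/2}$. By cyclic invariance of the spectrum,

$$
\|K(\sqrt{gg'})\|_2^2=\rho(Z^{\mathsf H}HZH)=\rho\big(K(g)^{\mathsf H}K(g')\big)\le\|K(g)\|_2\,\|K(g')\|_2.
$$

Midpoint convexity and continuity give the claim. ∎

## V. Examples and Extension to Discrete Taps

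### A. Two Examples

The following idealized examples show that two natural AC criteria are insufficient.

*Example 1 (the uncorrected certificate fails).* The AC test proposed in [3, Sect. V-C] accepts $r_0$ if $u(p)\ge V_0$ for some $p\le r_0$. Connect two loads to one bus, fed from a unit source through a unit reactance. Take $y_1=-0.3\mathrm j$, $y_2=0.3\mathrm j$, $V_{0,i}=0.99$, $T_i=1$, and no tap limits. The bus voltage is $1/(1+g_1-g_2)$. At $p=\mathbf 1$ we have $u=\mathbf 1>V_0$ and $\kappa=0.6$. The derivatives $\partial u_1/\partial r_2$ and $\partial u_2/\partial r_1$ have opposite signs, so the monotonicity of the reactive model is lost.

The test accepts $r_0=(1,20)$. Since $\dot r_2\ge-1$, we have $r_2\ge3$, and so $g_2\le1/30$, up to time $17$. During this period

$$
u_1=\frac1{(1-g_2)r_1+0.3/r_1}\le\frac1{2\sqrt{0.29}}<0.93.
$$

Hence $\dot r_1<-0.06$, and the voltage collapses to zero before time $17$. With lower limits at $\mathbf 1$, the same system is globally stable by Theorem 2.

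*Example 2 (a nonsingular Jacobian is not enough).* For $k>0$, take the resonant network

$$
Z=\mathrm jk\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad E=\begin{pmatrix}1-k\\ \mathrm j(1+k)\end{pmatrix},\qquad y=V_0=T=\mathbf 1.
$$

Then $r^*=\mathbf 1$ is an equilibrium with $V=(1,\mathrm j)^\top$ and $\kappa(r^*)=k$. By (20) below, the linearization of (2) has eigenvalues

$$
\frac{k^2-1\pm2\mathrm jk}{1+k^2}.
$$

They never vanish, but they cross the imaginary axis at $k=1$. The threshold of Theorem 2 can thus mark an oscillatory instability at which the Jacobian stays nonsingular.

### B. Discrete LTC Dynamics

Let LTC $i$ have step $\varepsilon\delta_i$ with $\delta_i>0$, deadband half-width $d_i\in(0,V_{0,i})$, and delay $\tau_i>0$. It *requests*

- an upward step if $u_i>V_{0,i}+d_i$ and $r_i+\varepsilon\delta_i\le\bar r_i$;
- a downward step if $u_i<V_{0,i}-d_i$ and $r_i-\varepsilon\delta_i\ge\underline r_i$.

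Only currently requested steps are executed, and consecutive steps of LTC $i$ are at least $\tau_i$ apart. While a request persists, the first step occurs within a time $\tau_0\ge\max_i\tau_i$, and further steps follow at intervals $\tau_i$. These rules cover the synchronous model in [3, Sect. V-C], unsynchronized clocks, and relays with a longer initial delay. The system is *at rest* when no step is requested, and it then stays at rest.

**Theorem 4.** Suppose the impedance condition holds on $\mathcal A(\underline r)$, $\bar r$ is finite, and $v>0$ on $\mathcal A(\underline r)$. Fix the set-points, the deadbands, the delays and $\delta$. There are $\varepsilon_0>0$ and $t_{\rm f}<\infty$ such that, for $0<\varepsilon\le\varepsilon_0$, every discrete trajectory in $\mathcal A(\underline r)$ is at rest by time $t_{\rm f}/\varepsilon$. In particular, each LTC makes $O(1/\varepsilon)$ steps and there is no limit cycle.

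*Proof.* See Appendix G. ∎

*Remark.* Some bound on the step is needed even for one LTC, which may otherwise jump back and forth over its deadband. The proof gives $t_{\rm f}$ explicitly. It obtains $\varepsilon_0$ by compactness and gives no numerical value for it.

## VI. Conclusion

For constant-admittance loads behind LTCs with lower tap limits, a multi-port impedance condition implies global stability under AC power flow, for all time constants. With fixed generator phasors the test is one matrix norm, its threshold is exact in the worst case for reciprocal networks, and the ROA of [3] extends after a phase correction. On finite ranges with nonzero voltages, the same condition excludes hunting of sufficiently fine discrete taps.

Several questions remain. With PV generators, (11) must hold throughout the tap range, and we have not given a finite procedure for checking it. Cascaded LTCs are outside the model. An explicit step bound in Theorem 4 and a numerical study of conservativeness on test systems are also left open.

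## Appendix A: Known Results

Besides the theorems of Brouwer, Arzelà–Ascoli and Perron–Frobenius, we use the following facts.

**(K1)** [18] Let $f$ be Lipschitz on a closed convex set with normal cone $N$. From every initial point in the set, $\dot x\in f(x)-N(x)$ has a unique absolutely continuous solution on $[0,\infty)$.

**(K2)** [19] Let $F:\mathbb R^n\to\mathbb R^n$ be locally Lipschitz. If every matrix in its generalized Jacobian at $x$ is invertible, then $F$ has a Lipschitz local inverse near $x$.

**(K3)** A proper local homeomorphism of $\mathbb R^n$ is a covering map, and hence a homeomorphism.

## Appendix B: Supporting Lemmas

Write $\|x\|_*^2=\sum_i\lambda_ix_i^2/m_i$ and $\beta=(1-\gamma)/(1+\gamma)$. Then (5) reads $\|[m]\Delta v\|_*\le\gamma\|\Delta c\|_*$.

**Lemma 2.** Under the impedance condition, for all $r,r'\in\mathcal A(\underline r)$,

$$
\|[m]\Delta v\|_*\le\frac\gamma{1-\gamma}\|[\Delta g]v'\|_*, \tag{17}
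$$

$$
\sum_i\lambda_i\sigma_i\le-\beta\,\|[\Delta g]v'\|_*^2. \tag{18}
$$

Moreover, $v$ and $u$ are bounded and Lipschitz on $\mathcal A(\underline r)$.

*Proof.* We have $\Delta c=[g]\Delta v+[\Delta g]v'$. Since $0<g\le m$, also $\|[g]\Delta v\|_*\le\gamma\|\Delta c\|_*$. Therefore

$$
(1-\gamma)\|\Delta c\|_*\le\|[\Delta g]v'\|_*\le(1+\gamma)\|\Delta c\|_*.
$$

The left inequality gives (17). The right one gives (18), because $\sum_i\lambda_i\sigma_i\le-(1-\gamma^2)\|\Delta c\|_*^2$.

Fixing $r'$ in (17) shows that $v$ is bounded. The functions $g$ and $1/r$ are bounded and Lipschitz on the range, so (17) then shows that $v$ and $u=v/r$ are Lipschitz. ∎

**Lemma 3.** In the fixed-phasor model, suppose $\eta(p)$ is defined. Then (4) is uniquely solvable, and $v_i(r)\ge(1-\eta_i(p))\,v_i(p)$ for all $i$, whenever $p\le r\le\bar r$. Here $r_k=\infty$ is allowed if $\bar r_k=\infty$.

*Proof.* Write $[y][r]^{-2}=D-(D-D_+)[\chi]$ with $\chi\in[0,1]^n$. Then

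$$
\mathrm{Id}+Z[y][r]^{-2}=(\mathrm{Id}+ZD)\,[V(p)]\,(\mathrm{Id}-A[\chi])\,[V(p)]^{-1}.
$$

Since $\rho(|A|)<1$, this matrix is invertible, and $V(r)/V(p)=\sum_{k\ge0}(A[\chi])^k\mathbf 1$.

For a walk $\omega=(i,i_1,\dots,i_k)$ with $k\ge1$, put

$$
a_\omega=A_{ii_1}\cdots A_{i_{k-1}i_k}=|a_\omega|e^{\mathrm j\phi_\omega},\qquad\chi_\omega=\chi_{i_1}\cdots\chi_{i_k}\in[0,1].
$$

Then $V_i(r)/V_i(p)=1+\sum_\omega\chi_\omega a_\omega$, where the sum runs over walks from $i$ and converges absolutely. The inequality $(1+\cos\phi)^2\ge0$ gives

$$
\cos\phi\ge-\tfrac14(1-\cos\phi)^2=-\sin^4(\phi/2)=-\tfrac18(3-4\cos\phi+\cos2\phi).
$$

Expanding the three inverses in (13) over walks, the terms of length zero cancel, and

$$
\eta_i(p)=\sum_\omega|a_\omega|\sin^4(\phi_\omega/2). \tag{19}
$$

Hence $\operatorname{Re}\big(V_i(r)/V_i(p)\big)\ge1-\eta_i(p)$. ∎

## Appendix C: Proof of Theorem 1

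By Lemma 2 and (K1), solutions of (2) are unique and exist for all time.

*Existence of an equilibrium.* Replace each infinite $\bar r_i$ by a finite number larger than both $\underline r_i$ and $\sup v_i/V_{0,i}$. Let $\pi$ be the projection onto the resulting box. By Brouwer's theorem, $r\mapsto\pi(r+u(r)-V_0)$ has a fixed point $r^*$. It cannot lie on an artificial upper limit, since $u_i<V_{0,i}$ there. So it satisfies (3).

*Dissipation.* Put $z_i=r_i/r_i^*$ and $u^*=u(r^*)$. Almost everywhere,

$$
\dot L=\sum_i2\lambda_i|y_i|u_i^*\Big(z_i-\frac1{z_i}\Big)\Big((u_i-u_i^*)+(u_i^*-V_{0,i})-\nu_i\Big).
$$

The factor $z_i-1/z_i$ has the sign of $r_i-r_i^*$. The terms containing $u_i^*-V_{0,i}$ are therefore nonpositive by (3). Those containing $-\nu_i$ are nonpositive because $\nu_i(r_i-r_i^*)\ge0$. Now (7a) with $r'=r^*$ gives $\dot L\le\sum_i\lambda_i\sigma_i$, and (18) gives (9).

*Convergence.* Let $\mathcal I=\{i:v_i^*>0\}$. Both $L$ and the sum in (9) depend only on the coordinates $r_{\mathcal I}$, and the sublevel sets of $L$ are bounded in these coordinates. On such a set, both functions lie between positive multiples of $\|r_{\mathcal I}-r^*_{\mathcal I}\|_2^2$. Hence $r_{\mathcal I}\to r^*_{\mathcal I}$ exponentially, and $r_{\mathcal I}$ stays close to $r^*_{\mathcal I}$ if it starts close. By (17) with $r'=r^*$, the same holds for $v$ and $v^*$.

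If $i\notin\mathcal I$, then $u_i^*=0$, so $r_i^*=\underline r_i$ by (3). Since $u_i\to0$, this tap reaches $\underline r_i$ in finite time and stays there. For initial points near $r^*$ we have $u_i<V_{0,i}$ at all times, so $r_i$ never increases.

Thus $r^*$ is stable and attracts the whole range. In particular, it is the only equilibrium. ∎

## Appendix D: Proof of Theorem 2

*(i)* Put $\gamma=\kappa(\underline r)$. For $r\ge\underline r$, the matrix $Z[y][r]^{-2}$ is similar to $[g]^{1/2}Z[g]^{1/2}[y/|y|]$, whose norm is at most $\gamma<1$. So (4) is uniquely solvable. From $\Delta V=-Z\,\Delta I$ we obtain

$$
\sum_im_i|\Delta V_i|^2\le\gamma^2\sum_i|\Delta I_i|^2/m_i.
$$

Let $e_i=2\big(v_iv_i'-\operatorname{Re}(V_i\overline{V_i'})\big)\ge0$. A tap change does not alter the phase of the load admittance, so

$$
|\Delta V_i|^2=(\Delta v_i)^2+e_i,\qquad|\Delta I_i|^2=(\Delta c_i)^2+g_ig_i'e_i.
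$$

Since $\gamma^2g_ig_i'/m_i\le m_i$, removing the terms in $e_i$ preserves the inequality. This is (5), and Theorem 1 applies.

*(ii)* We first linearize at a point $r^*$ where (4) is uniquely solvable. Choose $\zeta_i$ with $\zeta_i^2=y_i/(r_i^*)^2$, and put $K=[\zeta]Z[\zeta]$. Then $K=K^\top$, $\|K\|_2=\kappa(r^*)$, and $\mathrm{Id}+K$ is invertible.

Write $r=r^*e^{x}$ and $w=\zeta e^{-x}V$, so that $|w_i|=|y_i|^{1/2}u_i$. Equation (4) becomes $([e^x]+K[e^{-x}])\,w=[\zeta]E$. At $x=0$,

$$
dw=-C\,[w]\,dx,\qquad C=(\mathrm{Id}+K)^{-1}(\mathrm{Id}-K). \tag{20}
$$

Since $C=C^\top$, its entrywise real part equals its Hermitian part:

$$
\operatorname{Re}C=\tfrac12(C+C^{\mathsf H})=(\mathrm{Id}+K)^{-1}(\mathrm{Id}-KK^{\mathsf H})(\mathrm{Id}+K^{\mathsf H})^{-1}.
$$

If $\kappa(r^*)>1$, this real symmetric matrix has a negative eigenvalue.

Suppose also that $r^*$ is an interior equilibrium at which $w$ is real and positive. Then $d|w|=-(\operatorname{Re}C)[w]\,dx$. The Jacobian of (2) is therefore $-D_1(\operatorname{Re}C)D_2$, with $D_1,D_2$ positive diagonal. It is similar to $-(D_1D_2)^{1/2}(\operatorname{Re}C)(D_1D_2)^{1/2}$, which has a positive eigenvalue. So $r^*$ is unstable for every $T$.

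It remains to construct such a point. The interior points of the range with $\kappa>1$ form a nonempty open set $\mathcal U$.

(a) The determinant of $\mathrm{Id}+Z[y][r]^{-2}$ is a nonzero polynomial in $r^{-2}$. Choose $r^*\in\mathcal U$ where it does not vanish. Put $w=|y|^{1/2}V_0$ and $E=[\zeta]^{-1}(\mathrm{Id}+K)w$. Then $u(r^*)=V_0$ and $w>0$.

(b) Consider the real-linear equation $V+Z[g]\overline V=E$. Its solution is a rational function of the real vector $g$ and equals $E$ at $g=0$. The entries of $V$ and the determinant of $\mathrm{Id}+Z[g\overline V/V]$ are thus rational in $g$ and nonzero at $g=0$. Choose $r^*\in\mathcal U$ such that all of them are defined and nonzero at $g=g(r^*)$.

Set $y_i=|y_i|\overline{V_i}/V_i$ and $V_0=|V|/r^*$. Then $V$ is the unique solution of (4) at $r^*$, and $u(r^*)=V_0$. The choice $\zeta_i=g_i^{1/2}\,\overline{V_i}/|V_i|$ gives $w>0$. ∎

## Appendix E: Proof of Proposition 1

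Replace $v_i$, $c_i$, $g_i$ by $\sqrt{\lambda_im_i}\,v_i$, $\sqrt{\lambda_i/m_i}\,c_i$, $g_i/m_i$. The relation $c=gv$ is preserved, and $g$ now ranges over a compact box $\mathcal G\subset(0,1]^n$. Condition (5) becomes $\|\Delta v\|_2\le\gamma\|\Delta c\|_2$, and (11) becomes

$$
\|dv\|_2\le\gamma\|dc\|_2\qquad\text{for all } dg. \tag{21}
$$

*Necessity.* Differentiating (5) gives (21) in the interior of $\mathcal G$, and hence on $\mathcal G$ by continuity. If $dc=0$, then $dv=0$, so $[v]\,dg=dc-[g]\,dv=0$. Thus $J=\partial c/\partial g$ is invertible.

*Sufficiency.* We extend the network characteristic to all current vectors. Let $\pi$ be the projection onto $\mathcal G$. For $x\in\mathbb R^n$, put

$$
\tilde c(x)=c(\pi x)+x-\pi x,\qquad\tilde v(x)=v(\pi x)+\gamma^2[\pi x](x-\pi x).
$$

The first of these is the normal map of $c$ in the sense of Robinson [20].

We claim that $\tilde c$ is a homeomorphism of $\mathbb R^n$ with locally Lipschitz inverse. Every matrix in its generalized Jacobian at $x$ has the form $J\Theta+\mathrm{Id}-\Theta$, where $J$ is evaluated at $\pi x$ and $\Theta$ is diagonal with entries in $[0,1]$. Suppose such a matrix annihilates a vector $h$. Put $dg=\Theta h$, so that $dc=J\,dg=-(\mathrm{Id}-\Theta)h$. Then $dg_i\,dc_i\le0$ for each $i$. On the other hand, (21) and $g\le\mathbf 1$ give

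$$
\sum_iv_i\,dg_i\,dc_i=\|dc\|_2^2-\sum_ig_i\,dv_i\,dc_i\ge(1-\gamma)\|dc\|_2^2.
$$

Hence $dc=0$, then $dg=0$, and finally $h=dg-dc=0$. By (K2), $\tilde c$ has Lipschitz local inverses. It is proper because $\tilde c(x)-x$ is bounded, so (K3) proves the claim.

Now let $x$ lie on none of the hyperplanes that bound $\mathcal G$. If $x_i=(\pi x)_i$, then $d\tilde c_i=dc_i$ and $d\tilde v_i=dv_i$. Otherwise $dg_i=0$, so $dc_i=g_i\,dv_i$. The cross terms then cancel in

$$
\begin{aligned}
\gamma^2(d\tilde c_i)^2-(d\tilde v_i)^2
&=\gamma^2(dc_i+dx_i)^2-(dv_i+\gamma^2g_i\,dx_i)^2\\
&=\gamma^2(dc_i)^2-(dv_i)^2+\gamma^2(1-\gamma^2g_i^2)(dx_i)^2.
\end{aligned}
$$

Summing over $i$ and using (21) gives $\|d\tilde v\|_2\le\gamma\|d\tilde c\|_2$.

The image of the excluded hyperplanes under $\tilde c$ has measure zero. So the locally Lipschitz map $\tilde v\circ\tilde c^{-1}$ has derivative of norm at most $\gamma$ almost everywhere on $\mathbb R^n$, and is therefore $\gamma$-Lipschitz. On $\mathcal G$ we have $\tilde v=v$ and $\tilde c=c$, which gives (5). ∎

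## Appendix F: Proofs of Theorem 3 and Proposition 2

*Proof of Theorem 3.* Let $p\in\mathcal P$. By Lemma 3 and (14), $v_i>p_iV_{0,i}$ on the box $\bar r^{-2}\le r^{-2}\le p^{-2}$, which is compact in the variables $r^{-2}$. Unique solvability and these strict inequalities persist on a slightly larger box. So there is $\epsilon>0$, with $0<p-\epsilon\mathbf 1$ and $p+\epsilon\mathbf 1<\bar r$, such that $u$ is Lipschitz on $\mathcal A(p-\epsilon\mathbf 1)$ and

$$
r\in\mathcal A(p-\epsilon\mathbf 1),\quad r_i\le p_i+\epsilon\quad\Longrightarrow\quad u_i(r)-V_{0,i}\ge\epsilon. \tag{22}
$$

In particular, $\mathcal A(p)$ is positively invariant, and trajectories in it exist for all time.

By (22) at $\hat p$, a lower limit placed at $\hat p$ would never act. Theorem 2(i) with $\underline r=\hat p$ therefore gives an equilibrium $\alpha>\hat p$ of the system without lower limits. It does not depend on $T$, is asymptotically stable, and attracts $\mathcal A(\hat p)$. If $\bar r=\infty$, no limit is active at $\alpha$, so $u(\alpha)=V_0$.

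Take a trajectory starting in $\mathcal A(p_0)$ with $p_0\in\mathcal C$, and let $\ell_i=\liminf_{t\to\infty}r_i(t)$. The set $\mathcal C'=\{p\in\mathcal C:p\le\ell\}$ contains $p_0$ and is closed in $\mathcal C$.

If $p\in\mathcal C'$, the trajectory eventually stays in $\mathcal A(p-\epsilon\mathbf 1)$. By (22), each $r_i$ then reaches $p_i+\epsilon$ in finite time and never falls below it again. Hence $p<\ell$, which shows that $\mathcal C'$ is also open in $\mathcal C$.

By connectedness, $\mathcal C'=\mathcal C$, and so $\hat p<\ell$. The trajectory thus enters $\mathcal A(\hat p)$ and converges to $\alpha$. ∎

*Proof of Proposition 2.* In the reactive model, $V(p)>0$ and

$$
(\mathrm{Id}+ZD)^{-1}ZD=(X^{-1}+[g])^{-1}[g]>0.
$$

So $A>0$. The positive vector $x=E/V(p)$ satisfies $x=\mathbf 1+Ax$, which gives $\rho(A)<1$. All phases in (19) vanish, so $\eta=0$.

Put $S=bV_0^2$. Under $p=\sqrt{bv/c}$, the set $\mathcal P$ is the continuous image of the convex set

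$$
\mathcal S=\{(v,c)>0:\ v=E-Xc,\ vc>S\}.
$$

It is therefore connected. This change of variables is taken from [3].

Let $(v,c)\in\mathcal S$ and choose $S'$ with $S<S'<vc$. The map $x\mapsto S'/(E-Xx)$ sends $\{0\le x\le c\}$ into $\{0<x<c\}$, so it has a fixed point $c'$. With $v'=E-Xc'$, we have $(v',c')\in\mathcal S$ and $v'c'<vc$. The arithmetic-geometric mean inequality gives $c+c'v/v'>2c'$. Hence, with $g'=c'/v'$,

$$
[g']X(c-c')=c'-c'v/v'<c-c'.
$$

Since $c-c'>0$, it follows that $\rho([g']X)<1$. As $X$ is symmetric, this spectral radius is the value of $\kappa$ at the corresponding point of $\mathcal P$. ∎

## Appendix G: Proof of Theorem 4

Put $w_i=2\lambda_i/\underline r_i$. On the compact range, $v$ is bounded away from zero and $|\Delta g_i|$ is at least a constant times $|\Delta r_i|$. So (7b) and (18) give $\mu>0$ such that

$$
\sum_iw_i\,\Delta s_i\,\Delta r_i\le-\mu\|\Delta r\|_1^2\qquad\text{for all } r,r'\in\mathcal A(\underline r). \tag{23}
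$$

In terms of $s_i$, the deadband is $[s_i^-,s_i^+]$, where $s_i^\pm=|y_i|(V_{0,i}\pm d_i)^2$. Let $H_i$ be the largest distance from $s_i(r)$ to this interval over the range. Define

$$
a_i=\frac{\delta_i}{\tau_i},\qquad a_0=\frac{\min_i\delta_i}{2\tau_0},\qquad t_{\rm f}=1+\frac{\sum_{i=1}^nw_ia_iH_i}{\mu a_0^2}.
$$

Suppose the theorem fails for this $t_{\rm f}$. Then, along a sequence $\varepsilon\to0$, there are trajectories that are not at rest at time $t_{\rm f}/\varepsilon$, and hence at no earlier time. Multiply time by $\varepsilon$ and call the resulting paths $r^\varepsilon$. They satisfy

$$
|r_i^\varepsilon(t)-r_i^\varepsilon(t')|\le a_i|t-t'|+\varepsilon\delta_i.
$$

By the Arzelà–Ascoli theorem, a subsequence converges uniformly on $[0,t_{\rm f}]$ to a Lipschitz path $r$. By Lemma 2, the apparent powers converge uniformly to the Lipschitz function $s(t)=s(r(t))$. The limit has three properties.

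1. Near a time at which $s_i>s_i^-$, no downward step is requested for small $\varepsilon$, so $r_i$ is nondecreasing. Likewise, $r_i$ is nonincreasing near a time at which $s_i<s_i^+$.
2. Near a time at which $s_i>s_i^+$ and $r_i<\bar r_i$, an upward request persists for small $\varepsilon$, so $\dot r_i=a_i$. Likewise, $\dot r_i=-a_i$ near a time at which $s_i<s_i^-$ and $r_i>\underline r_i$.
3. Almost everywhere, $\|\dot r\|_1\ge a_0$. Indeed, some tap of $r^\varepsilon$ moves in every interval of length $2\varepsilon\tau_0$, since otherwise a request would stay unanswered for too long. Because $s_i^-<s_i^+$, the argument for property 1 shows that near any given time each tap moves in one direction only. These steps therefore do not cancel.

By (23) and property 3,

$$
\sum_iw_i\int_0^{t_{\rm f}}\dot s_i\dot r_i\,dt\le-\mu a_0^2\,t_{\rm f}. \tag{24}
$$

We now bound each integral from below. Where $s_i^-<s_i<s_i^+$, property 1 gives $\dot r_i=0$. On the level sets $s_i=s_i^\pm$, we have $\dot s_i=0$ almost everywhere.

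Consider a maximal interval on which $s_i>s_i^+$, with left endpoint $t_0$. By properties 1 and 2, $r_i$ rises at rate $a_i$ up to some time $t_1$ in the closure of the interval. For the remainder of the interval, if any, it stays at $\bar r_i$. The interval thus contributes

$$
a_i\big(s_i(t_1)-s_i(t_0)\big)\ge a_i\big(s_i^+-s_i(t_0)\big).
$$

The right side is zero if $t_0>0$, and is at least $-a_iH_i$ if $t_0=0$. The same bounds hold for maximal intervals on which $s_i<s_i^-$.

At most one of all these intervals starts at time zero. Therefore $\int_0^{t_{\rm f}}\dot s_i\dot r_i\,dt\ge-a_iH_i$. With (24), this gives $\mu a_0^2t_{\rm f}\le\sum_iw_ia_iH_i$, which contradicts the choice of $t_{\rm f}$. ∎
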